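# Receiver memory limits on low-brightness entanglement-assisted communications with mode-by-mode or linear-optical transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a lossy bosonic channel with thermal noise, pre-shared entanglement raises the capacity to $C_E\simeq\kappa N_S\ln(1/N_S)$, where $N_S\ll1$ is the transmitted photon number per mode and $\kappa$ depends on the channel. We determine how much of this rate is available to a receiver that reads each input once and carries a $D$-dimensional quantum register and unlimited classical memory. Suppose that each transmitted mode is produced from its own entangled pair, with arbitrary state and modulation, and that each idler is read together with its received mode. For a fixed channel, $D\ge2$ and peak-to-average power ratio $P$, the best rate is

$$\kappa N_S\Big[\ln\min\{DP,\ \sqrt{D/N_S},\ 1/N_S\}+O(\ln\ln(1/N_S))\Big].$$

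Thus, as $N_S\to0$ with unconstrained peak power, one qubit attains half of $C_E$, no fixed number of qubits attains more, and all of $C_E$ takes $(1-o(1))\log_2(1/N_S)$ qubits. For weak two-mode squeezed vacuum sources and passive linear-optical transmitters, we prove a corresponding law for any reading order, with source photon consumption in place of peak power. It is exact to leading order for receivers that heterodyne the channel output. For other receivers we prove it on entanglement-breaking channels, within a factor that tends to one at high noise.

## I. INTRODUCTION

Pre-shared entanglement is most valuable for communications when the signal is dim and the background is bright. Consider the channel $\hat a_R=\sqrt\eta\,\hat a_S+\sqrt{1-\eta}\,\hat a_E$, with $0<\eta<1$ and a thermal environment of mean photon number $N_B>0$. Alice transmits at most $N_S$ photons per mode on average. We measure rates in nats per mode and write

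$$b=(1-\eta)N_B,\qquad \kappa=\frac{\eta}{1+b},\qquad \ell=\ln\frac1{N_S},$$

and $g(x)=(1+x)\ln(1+x)-x\ln x$. The unassisted capacity [1] and the entanglement-assisted capacity [2] expand as

$$C=\eta N_S\ln(1+1/b)+O(N_S^2),\qquad C_E=\kappa N_S\,\ell+O(N_S).\tag{1}$$

Their ratio diverges as $N_S\to0$, and phase modulation of two-mode squeezed vacuum (TMSV) suffices to obtain this divergence [3].

Cox, Zhuang, Gagatsos, Bash and Guha [4], extending Ref. [5], obtained the divergence with structured receivers. These convert signal–idler correlations into displacements by sum-frequency generation and decode a Hadamard code with a Green Machine [6]. The first of their designs reaches $C_E/2$ at low brightness and high noise, and they suggest raising this fraction to one as a test for later designs. They also observe that pulse-position modulation (PPM) makes the Green Machine unnecessary, at a cost in peak power and entanglement.

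Shi *et al.* [7] obtained the displacements by heterodyne detection instead, which preserves the leading term of $C_E$. Liao and Zhuang [8] combined that conversion with PPM and found a growing gain that falls short of $C_E$. All of these receivers combine many modes coherently. The limits on simpler receivers in Refs. [3, 4] concern particular devices, such as the parametric amplifier receiver.

In this paper we bound the rate in terms of the size of the receiver's quantum memory, with no restriction on its components or its coherence time. Section II specifies the transceivers covered and states the results. Section III gives the design that attains the bounds, and Section IV proves the converses. Section V applies them to PPM and binary phase-shift keying (BPSK).

The converses are the main contribution. The design combines ideas from Refs. [4, 6–8] with the storage of a photon's arrival time in logarithmically many qubits [9]. Sequential receivers with a small register were studied for state discrimination in Ref. [10], and bounded-memory measurements for learning problems in Ref. [11]. Our converse method draws on the variational formula for measured relative entropy [12], the pinching inequality [13], and Gaussian quadrature for the operator logarithm [14].

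## II. RECEIVERS WITH A FINITE QUANTUM MEMORY

### A. Transceiver models

Bob has a quantum register $Q$ of dimension $D$ and an unlimited classical record. He reads his inputs one at a time, each once. At every read he applies an arbitrary quantum instrument to $Q$ and the input, chosen according to the record, and keeps only $Q$ and the outcome. Outcomes may be continuous, with measurable dependence on the record. He decodes from the final record. Unread inputs do not count toward $D$, and he cannot write to them.

**Model I (arbitrary pairs, time order).** For each channel use $t$, Alice and Bob share an arbitrary bipartite state, independent of the other pairs. Alice produces the $t$-th mode by applying an arbitrary message-dependent quantum channel to her part. Bob reads the received mode $R_t$ and his part $I_t$ together, in time order. For every message, each transmitted mode has mean photon number at most $PN_S$, where $1\le P\le\infty$.

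This model includes the BPSK, PPM and on-off transmitters of Ref. [4]. Phase-only modulation has $P=1$.

**Model II (linear optics, any order).** For $n$ channel uses, Alice and Bob share $m\le rn$ TMSV pairs of a common brightness $x\le1$, with $mx\le VnN_S$. Thus $r$ bounds the pairs consumed per channel use, and $V$ bounds the source photons consumed per photon of the transmit budget. Alice applies any message-dependent passive linear-optical network, with vacuum ancillas, to all her modes. Bob reads single received modes and idlers in any adaptively chosen order. We call his receiver a *heterodyne receiver* if he begins by heterodyning all received modes.

Let $R_{\rm I}(D,P)$ and $R_{\rm II}(D,V,r)$ be the suprema of rates achievable with vanishing average error probability. The photon constraint is averaged over modes and messages.

### B. Capacity with a finite memory

Define

$$\Gamma(D,V,r)=\min\{DV,\ \sqrt{Dr/N_S},\ 1/N_S\}.$$

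Throughout, $N_S$ is sufficiently small, and implied constants depend only on $\eta$ and $N_B$.

**Theorem 1.** *In Model I, for every $D\ge2$ and $1\le P\le\infty$,*

$$\left|\frac{R_{\rm I}(D,P)}{\kappa N_S}-\ln\Gamma(D,P,1)\right|\le2\ln\ell+O(1).\tag{2}$$

*Moreover, $R_{\rm I}(D,1)\le\kappa N_S[4\ln D+O(1)]$ and $R_{\rm I}(1,\infty)=O(N_S)$.*

By Eq. (1), the limit of $R_{\rm I}/C_E$ as $N_S\to0$ is as follows.

| Quantum memory | $P=1$ | $P=\infty$ |
|---|---|---|
| None | $0$ | $0$ |
| Any fixed positive number of qubits | $0$ | $1/2$ |
| $\alpha\log_2(1/N_S)$ qubits, $0<\alpha\le1$ | $\alpha$ | $(1+\alpha)/2$ |

**Theorem 2.** *In Model II, let $D\ge2$, $1\le V\le\infty$ and $1\le r\le1/N_S$. With $\Gamma=\Gamma(D,V,r)$,*

$$\kappa N_S[\ln\Gamma-2\ln\ell-O(1)]\le R_{\rm II}\le\kappa'N_S[\ln\Gamma+2\ln\ell+O(1)].\tag{3}$$

*The lower bound is attained by a heterodyne receiver. The upper bound holds with $\kappa'=\kappa$ for heterodyne receivers. If $b\ge\eta$, that is, if the channel is entanglement breaking, it holds for all receivers with $\kappa'=\eta/b=(1+1/b)\kappa$.*

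## III. TRANSCEIVER DESIGN

### A. Structure of the transmitter and receiver

Choose positive integers $J,r_0,L$, with $L$ a power of two, such that

$$J^2r_0L\le K_{\max}:=\frac1{\ell^2N_S}.\tag{4}$$

Set $x=JN_S$ and $M=\lceil1/(\ell xL)\rceil$. A frame has $J$ slots of $LM$ channel uses. Each slot is assigned $r_0$ blocks of $LM$ TMSV pairs of brightness $x$, and each block is divided into $L$ groups of $M$ pairs.

A letter specifies a slot, one of its blocks, and a row $a$ of an $L\times L$ Hadamard matrix $(\theta_{al})$. There are $K=Jr_0L$ letters. Alice sends the chosen block in its slot, with sign $\theta_{al}$ on group $l$, and sends vacuum in the other slots. The mean photon number is $N_S$, the peak ratio is $J$, and the source photon ratio is $Jr_0$. Choosing among blocks is position-based coding [15].

Bob heterodynes each received mode, obtaining $y_t$. He processes the blocks one after another with a register spanned by $|0\rangle,\dots,|L\rangle$, reset to $|0\rangle$ before each block. Within group $l$, let $\varrho_t^2=|y_1|^2+\dots+|y_t|^2$ and $\varrho_0=0$. On the register and the $t$-th idler he applies an instrument whose success branch is

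$$F_t=\sum_{i\ne l}|i\rangle\langle i,0|+|l\rangle\,\frac{\varrho_{t-1}\langle l,0|+y_t\langle0,1|}{\varrho_t}.\tag{5}$$

The second label is the idler's photon number. This is a valid Kraus operator because $F_tF_t^\dagger=1$.

If any step fails, the block gives no click. Otherwise Bob measures the register at the end of the block, and the outcome $L^{-1/2}\sum_l\theta_{al}|l\rangle$ is a click for row $a$. The scheme belongs to Model II, and also to Model I when $r_0=1$. For $L=1$ the register is one qubit.

### B. Performance evaluation

Let $\mathbf y_l$ be the vector of heterodyne outcomes in group $l$. Let $f_a$ be the unit vector that equals $\theta_{al}\mathbf y_l^*/(\sqrt L\,\|\mathbf y_l\|)$ on that group. Iterating Eq. (5) on a coherent state $|\beta\rangle$ of the block gives the click amplitude $e^{-\|\beta\|^2/2}\langle f_a,\beta\rangle$. A click therefore projects the block onto the one-photon state of mode $f_a$. Its probability is at most the mean photon number of that mode.

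In the chosen slot, the $y_t$ are independent circular Gaussians of variance $v=1+b+\eta x$. Given these outcomes, the chosen idlers are independent displaced thermal states [7]. Their means are $\alpha_t=\theta_{al}\,c\,y_t^*/v$, with $c^2=\eta x(1+x)$, and their thermal photon number is $\nu=x-s$, where

$$s=\frac{c^2}{v}=\frac{\kappa x(1+x)}{1+\kappa x}\in[\kappa x,x].$$

The variable $Y=\|\mathbf y_l\|/\sqrt v$ has $\mathbb EY^2=M$ and $\mathbb EY^4=M(M+1)$. Hölder's inequality gives $(\mathbb EY)^2\ge M^2/(M+1)\ge M-1$, so $\operatorname{Var}Y\le1$.

*Wrong letters.* The idlers of an unchosen block are thermal and independent of $y$, so each of its rows clicks with probability at most $x$. For a wrong row of the chosen block, orthogonality of the rows gives mean photon number $\nu+s\operatorname{Var}Y\le x$.

*The correct letter.* Given $y$, a Gaussian integral gives the click probability

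$$(1+\nu)^{-LM}e^{-\|\alpha\|^2/(1+\nu)}\left[\frac{\nu}{1+\nu}+\frac{|\langle f_a,\alpha\rangle|^2}{(1+\nu)^2}\right].$$

The components of $\alpha$ are independent circular Gaussians of variance $s$. The function $|\langle f_a,\alpha\rangle|^2=L^{-1}(\sum_l\|\boldsymbol\alpha_l\|)^2$ is homogeneous of degree two and has mean at least $sL(M-1)$. Weighting it by $e^{-\|\alpha\|^2}$ multiplies that mean by $(1+s)^{-LM-1}$.

Put $u=xLM$. Equation (4) gives $M\ge\ell$, $x\le\ell^{-2}$ and $\ell^{-1}\le u\le\ell^{-1}+\ell^{-2}$. The correct-click probability, which is the same for all letters, thus satisfies

$$p\ge e^{-(LM+2)x}\,sL(M-1)\ge\kappa u(1-5/\ell).\tag{6}$$

### C. Capacity scaling analysis

Take uniformly distributed letters. Let $T=1+K$ if the input letter is among the clicks, and $T=1$ otherwise. The variational bound on mutual information reads $I\ge\mathbb E\ln T+1-\mathbb E'T$, where $\mathbb E'$ treats input and output as independent. It gives

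$$I\ge p\ln K-p-Kx.$$

Here $Kx\le\ell^{-2}\le u/\ell$ and $\ln K\le\ell$. A frame occupies $JLM=u/N_S$ modes. By Eq. (6), an outer classical code achieves at least

$$\kappa N_S(\ln K-6)-N_S/\ell.\tag{7}$$

Given $D,V,r$, let $L$ be the largest power of two not exceeding $\min\{D-1,K_{\max}\}$, and take

$$r_0=\lfloor\min\{r,V,K_{\max}/L\}\rfloor,\qquad J=\big\lfloor\min\{V/r_0,\sqrt{K_{\max}/(r_0L)}\}\big\rfloor.$$

These satisfy Eq. (4) and the resource constraints. Since $L\ge\frac14\min\{D,K_{\max}\}$,

$$K\ge\frac{1}{2\sqrt2}\min\{VL,\sqrt{rLK_{\max}},K_{\max}\}\ge\frac{\Gamma(D,V,r)}{12\,\ell^2}.$$

This proves the lower bound of Theorem 2. Taking $r=1$ and $V=P$ proves that of Theorem 1.

The fraction $1/2$ has a simple origin. With $L=r_0=1$, a click carries at most $\ln J$ nats, while the idler noise $x=JN_S$ limits it to about $\ln(1/x)$ nats. These balance at $J\approx N_S^{-1/2}$. We next show that no other use of the memory improves this balance.

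## IV. UPPER BOUNDS ON THE RATE

We use operator monotonicity of the logarithm and the operator Jensen inequality, $\Phi(\ln\omega)\le\ln\Phi(\omega)$, for unital positive maps $\Phi$ [16]. For probabilities $p_i$, weights $u_i>0$ and positive definite matrices $Z_i$, applying the latter to $u_iZ_i/p_i$ gives

$$\sum_ip_i\ln Z_i\le\ln\Big(\sum_iu_iZ_i\Big)+\sum_ip_i\ln\frac{p_i}{u_i}.\tag{8}$$

Scalars in operator inequalities multiply the identity, and $\ln_+=\max\{\ln,0\}$.

### A. Comparison with a reference experiment

**Lemma 1.** *Let the receiver's inputs be in a product state $\bigotimes_i\rho_i$. For each $i$, let $\Phi_i$ be the adjoint of a quantum channel from $Q$ to $Q$ and input $i$. Suppose that*

$$\operatorname{Tr}_i[\rho_i\ln\omega]\le\ln\Phi_i(\omega)+c_i\tag{9}$$

*for every bounded $\omega\ge1$ on $Q$ and input $i$. Define a reference experiment by applying that channel in place of supplying $\rho_i$. If decision $w$ has probability $p(w)$ in the true experiment and $q(w)$ in the reference experiment, then for every $W>0$,*

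$$p(w)\ln(1+W)\le\ln(1+Wq(w))+\sum_ic_i.\tag{10}$$

*Proof.* We may assume that every input is read. Let $Z=1+W$ if the decision is $w$, and $Z=1$ otherwise. For each partial record, let $F$ be the operator on $Q$ that gives the true expectation of $\ln Z$ from that point on. Let $\omega\ge1$ give the reference expectation of $Z$. We claim that

$$F\le\ln\omega+\sum_{i\ \rm unread}c_i.$$

Equality holds for complete records. Suppose the claim holds one step later, for the outcome-indexed families $F'$ and $\omega'$. If the next instrument is $\mathcal I$ and acts on input $i$, then

$$F=\operatorname{Tr}_i[\rho_i\,\mathcal I^\dagger(F')],\qquad\omega=\Phi_i(\mathcal I^\dagger(\omega')).$$

Jensen's inequality for the unital map $\mathcal I^\dagger$, followed by Eq. (9), completes the induction. Finally, take the expectation in the initial state of $Q$ and use Jensen's inequality again. ∎

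Suppose there are $W$ messages and the reference experiment does not depend on the message. Then $\sum_wq(w)=1$, and averaging Eq. (10) bounds the average error probability $P_e$:

$$(1-P_e)\ln W\le\ln2+\mathbb E_w\sum_ic_i.\tag{11}$$

Our reference experiment will transmit nothing and occasionally replace the register by the maximally mixed state.

### B. An operator inequality for weak signals

Write $h_d=\sum_{j=1}^d1/j$. Call a pair $(\Lambda,\delta)$ *admissible* if it equals

$$(\ln4+2h_d,\ 6\cdot2^{-d})\ \text{ for an integer }d\ge1,\qquad\text{or}\qquad(\ln(4D)+2h_{D+1},\ 0).\tag{12}$$

**Lemma 2.** *Let $\omega$ be a bounded positive operator with bounded inverse on $Q\otimes\mathcal H$. Let $\phi_0,\phi_1,\dots$ be orthonormal in $\mathcal H$, and let $\psi=\sum_k\sqrt{p_k}\,\phi_k$ be a unit vector with $\bar k=\sum_kkp_k<\infty$. Put $\omega_k=\langle\phi_k|\omega|\phi_k\rangle$. Then, as operators on $Q$,*

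$$\langle\psi|\ln\omega|\psi\rangle\le\sum_kp_k\ln\omega_k+H(p),\tag{13}$$

*where $H$ is the Shannon entropy. If $p_0>0$, then also, for every admissible pair,*

$$\langle\psi|\ln\omega|\psi\rangle\le p_0\ln\omega_0+\sum_{k\ge1}p_k\ln(\omega_k+\|\omega_0\|)+\bar k\Lambda+\delta.\tag{14}$$

The proof is in the Appendix. Both inequalities replace a superposition by a classical mixture. For a weak signal, Eq. (13) charges about $\ln(1/\bar k)$ per photon for this replacement. Equation (14) charges only about $2\ln\ln(1/\bar k)$, provided that the rare event $k\ge1$ may also overwrite the register with its most favorable state. Random replacement of the register imitates that event at a cost of $\ln D$ per photon.

### C. Arbitrary entangled pairs read in time order

Let $\tau=\sum_j\tau(j)|j\rangle\langle j|$ be the thermal state of mean photon number $b$.

**Lemma 3.** *Let a transmitted mode have mean photon number $E$ and any joint state with an idler whose marginal is $\sigma$. Let $\rho$ be the joint state after the channel, and put $\epsilon=\kappa E$. For bounded $\omega\ge1$ on $QRI$, set $X=\operatorname{Tr}_{RI}[(\tau\otimes\sigma)\omega]$. For every $\mu>0$ and every admissible pair,*

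$$\begin{aligned}\operatorname{Tr}_{RI}[\rho\ln\omega]\le{}&\ln(X+\mu\operatorname{Tr}X)+\eta E\ln(1+1/b)+\delta\\&+\epsilon\big[\Lambda+\min\{\ln(1+1/\epsilon),\ \ln_+(2\epsilon/\mu)\}\big].\end{aligned}\tag{15}$$

*Proof.* For $E=0$ the last term is zero, and the claim is Jensen's inequality. Assume $E>0$.

The channel is a pure loss of transmissivity $\kappa$ followed by a quantum-limited amplifier of gain $1+b$ [17]. After the loss, purify the state as $\sum_k\sqrt{p_k}\,|k\rangle|\chi_k\rangle$, with unit vectors $\chi_k$ whose idler marginals are $\sigma_k$. Then $\sum_kkp_k=\epsilon$ and $\sum_kp_k\sigma_k=\sigma$.

The amplifier's $j$-th Kraus operator maps $|k\rangle$ to $\sqrt{q(j|k)}\,|k+j\rangle$. Here $q(\cdot|k)$ is the law of a sum of $k+1$ independent geometric variables of mean $b$. Branch $j$ is thus a superposition of the orthonormal vectors $|k+j\rangle|\chi_k\rangle$, and $(k,j)$ has joint law $p_kq(j|k)$. Define

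$$\Omega_{kj}=\operatorname{Tr}_{RI}[(|k+j\rangle\langle k+j|\otimes\sigma_k)\,\omega],\qquad u_{kj}=p_k\tau(k+j).$$

Then $\sum_{k,j}u_{kj}\Omega_{kj}\le X$. Adding independent variables cannot lower entropy, so $H(q(\cdot|k))\ge g(b)$. Hence

$$\sum_{k,j}p_kq(j|k)\ln\frac{q(j|k)}{\tau(k+j)}\le\sum_kp_kk(1+b)\ln(1+1/b)=\eta E\ln(1+1/b).\tag{16}$$

Apply Eq. (13) in each branch, average, and use Eq. (8) with weights $u_{kj}$. The averaged entropy term is at most $H(p)\le g(\epsilon)\le\epsilon[1+\ln(1+1/\epsilon)]$. This proves Eq. (15) with the first entry of the minimum. It also proves it with the second entry when $\epsilon>1/2$, because $\Lambda>1+\ln3$.

Now let $\epsilon\le1/2$, so that $p_0\ge1/2$, and put $\vartheta=\min\{1,\mu/(2\epsilon)\}$. Apply Eq. (14) in each branch. For $k\ge1$,

$$\ln(\Omega_{kj}+\|\Omega_{0j}\|)\le\ln(\Omega_{kj}+\vartheta\operatorname{Tr}\Omega_{0j})+\ln_+(2\epsilon/\mu).$$

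These terms have total probability $1-p_0\le\epsilon$. Use Eq. (8) with the same weights. Since $\tau(j)$ decreases with $j$, the added traces contribute at most

$$\vartheta(1-p_0)\sum_j\tau(j)\operatorname{Tr}\Omega_{0j}\le\vartheta\,\frac{1-p_0}{p_0}\operatorname{Tr}X\le\mu\operatorname{Tr}X$$

inside the logarithm. Equation (16) completes the proof. ∎

*Proof of the upper bounds in Theorem 1.* Take $\mu=\kappa N_S/D\le1$ and

$$\Phi_t(\omega)=\frac{X+\mu\operatorname{Tr}X}{1+\mu D}.$$

This map does not depend on the message, because Alice cannot change the idler marginal. Its denominator costs $\ln(1+\mu D)\le\kappa N_S$ per mode.

The minimum in Eq. (15) is at most $\ln(2/\sqrt\mu)$, as is seen by comparing $\epsilon$ with $\sqrt\mu$. It is also at most $\ln(2DP)$, because $\epsilon\le P\kappa N_S$. Equation (11) now gives

$$R_{\rm I}\le\eta N_S\ln(1+1/b)+\kappa N_S\Big[\ln\Big(2\min\Big\{DP,\sqrt{\tfrac{D}{\kappa N_S}}\Big\}\Big)+\Lambda+1\Big]+\delta.\tag{17}$$

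Choose the first admissible pair, with $d=\lceil\log_2(6/(\kappa N_S))\rceil$. Then $\delta\le\kappa N_S$ and $\Lambda=2\ln\ell+O(1)$. Together with $R_{\rm I}\le C_E$, this proves Eq. (2). The second admissible pair has $\Lambda=3\ln D+O(1)$, which gives the bound for $P=1$.

If $D=1$, then $\Phi_t(\omega)=X$ for every $\mu$. We may therefore take $\mu=2\epsilon$ separately for each nonvacuum symbol. The second admissible pair gives $R_{\rm I}(1,\infty)\le\eta N_S\ln(1+1/b)+7\kappa N_S$. ∎

### D. Linear-optical transmitters and arbitrary reading order

We first specialize Lemma 2 to a coherent input $|\beta+\alpha\rangle$. Expand it in number states displaced by $\beta$, with their phases chosen so that the coefficients are positive. Then $p$ is Poisson with mean $|\alpha|^2$. Put $X=\omega_0$ and $X'=\sum_{k\ge0}2^{-k-1}\omega_k$. Apply Eq. (14), then Eq. (8) with $u_0=1$ and $u_k=\mu2^{-k}$. Since $\sum_{k\ge1}p_k\le|\alpha|^2$,

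$$\langle\beta+\alpha|\ln\omega|\beta+\alpha\rangle\le\ln\frac{X+2\mu X'+\mu\operatorname{Tr}X}{1+2\mu+\mu D}+c(\alpha),\tag{18}$$

where

$$c(\alpha)=|\alpha|^2\big[\ln_+(|\alpha|^2/\mu)+\ln2+\Lambda\big]+3\mu D+\delta.$$

The fraction describes the input $|\beta\rangle$ followed by a fixed randomization. With probabilities proportional to $1$, $2\mu$ and $\mu D$, this randomization does nothing, adds one photon of Gaussian noise to the input, or depolarizes the register. It depends on neither $\alpha$ nor $\beta$.

*Proof of the upper bound in Theorem 2.* For each message, Alice's network is an $n\times m$ contraction $T$, and $x\,\mathbb E_w\operatorname{Tr}T^\dagger T\le nN_S$. Put $v_0=1+b$ for a heterodyne receiver and $v_0=b$ otherwise, so that $\kappa'=\eta/v_0\le1$.

Let $\gamma$ be the vector of heterodyne outcomes in the first case, and of the received modes' coherent-state amplitudes in the second. Together with the conjugated coherent-state amplitudes of the idlers, it is a circular Gaussian vector with covariance

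$$\begin{pmatrix}\Sigma&cT\\cT^\dagger&x\end{pmatrix},\qquad\Sigma=v_0+\eta xTT^\dagger,\qquad c^2=\eta x(1+x).$$

This is a true probability distribution. Indeed, with $S=c^2T^\dagger\Sigma^{-1}T$, the eigenvalues of $x-S$ are $x(v_0-\eta\lambda)/(v_0+\eta x\lambda)\ge0$, where $\lambda$ runs over the eigenvalues of $T^\dagger T$.

The idler amplitudes can therefore be written as $\alpha+\beta$. Here $\alpha^*=cT^\dagger\Sigma^{-1}\gamma$ has covariance $S$, and $\beta^*$ is independent of $\gamma$ with covariance $x-S$. Also $S\le\kappa'x(1+x)T^\dagger T$, so

$$S_{ii}\le2\kappa'x,\qquad\mathbb E_w\operatorname{Tr}S\le(1+x)n\kappa'N_S.\tag{19}$$

Give $\gamma$ to Bob. He can then simulate the reading of the received modes himself.

*Memory bound.* Set $V_0=mx/(nN_S)$ and $\mu=n\kappa'N_S/(mD)$. Insert the randomization above before each idler is read. For each $\gamma$, the modified receiver is a message-independent measurement $\{\Pi_w(\gamma)\}$ on the idlers. Lemma 1 and Eq. (18) give

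$$\Pr(\text{correct}\mid w,\gamma,\beta)\ln(1+W)\le\ln\big(1+W\langle\beta|\Pi_w(\gamma)|\beta\rangle\big)+\sum_ic(\alpha_i).$$

Average over $\beta$, using concavity. In the normal modes of its covariance, the averaged state $|\beta\rangle\langle\beta|$ is a product of thermal states with means $\nu_i\le x$. Each is at most $(1+x)/(1+\nu_i)\le e^{x-\nu_i}$ times the thermal state of mean $x$. We may thus replace them all by that state at a cost of $\operatorname{Tr}S$.

Next average over $\gamma$, using $\mathbb E_{\mathsf P}\ln Z\le\ln\mathbb E_{\mathsf Q}Z+D_{\rm KL}(\mathsf P\|\mathsf Q)$. Replacing the covariance $\Sigma$ by $v_0$ costs

$$\operatorname{Tr}(\Sigma/v_0-1)-\ln\det(\Sigma/v_0)\le\kappa'x\operatorname{Tr}T^\dagger T.\tag{20}$$

The reference experiment is now independent of the message. Since $\mathbb E|\alpha_i|^4=2S_{ii}^2$, Jensen's inequality for the law weighted by $|\alpha_i|^2$ gives

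$$\mathbb E\big[|\alpha_i|^2\ln_+(|\alpha_i|^2/\mu)\big]\le S_{ii}\ln(1+2S_{ii}/\mu)\le S_{ii}\ln(1+4DV_0).$$

Choose $d=\lceil\log_2(6r/(\kappa'N_S))\rceil$, so that $m\delta\le n\kappa'N_S$ and $\Lambda=2\ln\ell+O(1)$. Averaging over messages as in Eq. (11),

$$(1-P_e)\ln W\le\ln2+(1+x)n\kappa'N_S\,[\ln(1+4DV_0)+\Lambda+7].\tag{21}$$

*Brightness bound.* The Holevo information in $\gamma$ and the idlers is at most their average relative entropy from the same reference state. This is the cost in Eq. (20) plus $\sum_i[g(x)-g(x-s_i)]$, where the $s_i$ are the eigenvalues of $S$. Concavity gives $g(x)-g(x-s_i)\le s_i\,g(x)/x$. By Eq. (19) and Fano's inequality,

$$(1-P_e)\ln W\le\ln2+(1+x)n\kappa'N_S\,[\ln(1/x)+3].\tag{22}$$

Take the smaller of Eqs. (21) and (22). Removing the factor $1+x$ changes the smaller bracket by at most $x[\ln(1/x)+3]\le4$. Since $V_0\le\min\{V,rx/N_S\}$,

$$\min\{1+4DV_0,\ 1/x\}\le5\min\{DV,\sqrt{Dr/N_S}\}.$$

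Together with $R_{\rm II}\le C_E$ and $\kappa\le\kappa'$, this proves Eq. (3). ∎

## V. PPM AND BPSK MODULATION FORMATS

### A. Entanglement-assisted communications

The operational differences between the two formats noted in Ref. [4] extend to all transceivers in our models. Suppose a transceiver has rate $G\kappa N_S$.

1. **Peak power.** In Model I it must have $DP=\Omega(e^G/\ell^2)$. With a fixed register, phase-only modulation has bounded gain over $C$, whereas on-off modulation reaches $C_E/2$. This reverses the ranking of the formats for unrestricted receivers.

2. **Entanglement consumption.** A heterodyne receiver in Model II must have $DV=\Omega(e^G/\ell^2)$. With one pair per channel use, no reading order or linear-optical encoding takes a fixed register beyond $C_E/2$. With $r=V=1/N_S$, one qubit attains $C_E$ to leading order.

3. **Idler noise.** The comparison in Ref. [4] assigns the same thermal noise to order-$L$ PPM and to the Hadamard scheme. PPM, however, needs brightness $x=LN_S$. For $b\ge\eta$ and $x\le1$, Eq. (22) limits its rate to $(\eta/b)N_S[\ln(1/(LN_S))+O(1)]$, whatever the memory. The two schemes therefore cannot remain equivalent as $L$ approaches $1/N_S$.

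### B. Unassisted communications

The same inequality limits superadditivity on the pure-loss channel.

**Corollary.** *For coherent-state BPSK with $N\ll1$ received photons per mode and no thermal noise, a receiver that reads each mode once and has a $D$-dimensional register obtains at most*

$$\min\{4\ln D,\ \ln D+2\ln\ln(1/N)\}+O(1)$$

*nats per photon. For every power of two $L\le D-1$, it can obtain $e^{-LN}\ln L$.*

*Proof.* For the upper bound, use Eqs. (11) and (18) with $\beta=0$ and $\mu=N/D$. Take either the second admissible pair or the first with $d=\lceil\log_2(6/N)\rceil$. For the lower bound, send Hadamard words and use Eq. (5) with $M=1$ and $y_t=1$. The correct row clicks with probability $LNe^{-LN}$, and no other row clicks. ∎

Thus, up to these error terms and for $D\le1/(N\ln(1/N))$, the Green Machine restricted to at most one photon makes the best use of its memory.

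## VI. CONCLUSION

For independently modulated pairs read in time order, the first qubit of receiver memory gives half of the low-brightness entanglement-assisted capacity. Every fixed further fraction requires $\Omega(\log(1/N_S))$ qubits. With TMSV sources, linear-optical transmitters and heterodyne receivers, the same limit holds in any reading order unless more pairs are consumed.

The bounds are asymptotic at a fixed channel. The constant in Eq. (17) includes $\frac12\ln(1/\kappa)$, which is substantial at microwave parameters, and we have not determined the $\ln\ln(1/N_S)$ term. The converses also do not cover transmitters that apply more general operations jointly to many signal modes.

## APPENDIX: PROOF OF LEMMA 2

It suffices to treat finitely supported $p$, because both sides converge under truncation and renormalization. Omit the $\phi_k$ with $p_k=0$. By Jensen's inequality, compressing $\omega$ to $Q\otimes\operatorname{span}\{\phi_k\}$ can only increase the left side. We may therefore work with matrices.

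### 1. Pinching

Let $\Pi_k$ be orthogonal projections summing to the identity, and let $\pi_k>0$ satisfy $\sum_k\pi_k\le1$. For $Y\ge0$, the Cauchy–Schwarz inequality gives

$$Y\le\sum_k\pi_k^{-1}\Pi_kY\Pi_k.\tag{A1}$$

Take $Y=\omega$, $\Pi_k=1\otimes|\phi_k\rangle\langle\phi_k|$ and $\pi=p$. Taking logarithms proves Eq. (13).

### 2. Reduction to a scalar integral

For Eq. (14), assume $0<p_0<1$, since the case $p_0=1$ follows from Eq. (13). The inequality is invariant under rescaling $\omega$, so take $\|\omega_0\|=1$. Split off $\phi_0$ and write

$$\omega=\begin{pmatrix}A&B^\dagger\\B&G\end{pmatrix},\qquad A=\omega_0\le1.$$

Positivity gives $BB^\dagger\le BA^{-1}B^\dagger\le G$. For a unit vector $\xi\in Q$, write $\Psi=\xi\otimes\psi=(\sqrt{p_0}\,\xi,\ z)$, so that $\|z\|^2=1-p_0\le\bar k$.

For $t\ge0$, the Schur complement of $A+t$ in $\omega+t$ is at most $G+t$. In an eigenbasis of $G$, with eigenvalues $G_i$, block inversion therefore gives

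$$\langle\Psi|(\omega+t)^{-1}|\Psi\rangle\ge p_0\langle\xi|(A+t)^{-1}|\xi\rangle+\sum_i\frac{|z_i-\sqrt{p_0}\,[B(A+t)^{-1}\xi]_i|^2}{G_i+t}.\tag{A2}$$

Fix $\lambda\ge1$, put $u_i=2\lambda(G_i+1)$, and define

$$\zeta_i(s)=z_i-\sqrt{p_0}\,\frac{s}{u_i}\,[B(1+sA/u_i)^{-1}\xi]_i,\qquad0\le s\le1.$$

Let $f$ be any smooth vector-valued function on $[0,1]$ with

$$f(0)=z,\qquad|f_i(s)|^2\le(1-s/2)|\zeta_i(s)|^2.\tag{A3}$$

Integrate the $i$-th term of Eq. (A2) over $u_i\le t\le T$ and substitute $t=u_i/s$. The measure $dt/(G_i+t)$ becomes $ds/[s(1+G_is/u_i)]$, which is at least $(1-s/2)\,ds/s$. The integral is therefore at least $\int_{u_i/T}^1|f_i(s)|^2\,ds/s$.

Now use $\ln y=\lim_{T\to\infty}[\ln T-\int_0^Tdt/(y+t)]$, and discard the nonnegative contribution of each term from $t<u_i$. This yields

$$\langle\Psi|\ln\omega|\Psi\rangle\le p_0\langle\xi|\ln A|\xi\rangle+\langle z|\ln(G+1)|z\rangle+\|z\|^2\ln(2\lambda)+\mathcal J(f),\tag{A4}$$

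where

$$\mathcal J(f)=\int_0^1\frac{\|f(0)\|^2-\|f(s)\|^2}{s}\,ds.$$

Equation (A1), with $Y=G+1$ and $\pi_k=2^{-k}$, gives

$$\langle z|\ln(G+1)|z\rangle\le\sum_{k\ge1}p_k\langle\xi|\ln(\omega_k+1)|\xi\rangle+\bar k\ln2.\tag{A5}$$

It remains to bound $\mathcal J(f)$.

### 3. Gaussian quadrature

The $d$-point Gauss–Legendre rule on $[0,1]$ has positive weights $w_j$ summing to one and is exact through degree $2d-1$. Its nodes $s_j$ are the zeros of $P_d(1-2s)$, where $P_d$ is the Legendre polynomial. Hence

$$\sum_j\frac{w_j}{s_j}=\int_0^1\frac{1-P_d(1-2s)}{s}\,ds=2h_d.$$

The last equality follows by telescoping the Christoffel–Darboux identity

$$d\,[P_{d-1}(y)-P_d(y)]=(1-y)\sum_{k<d}(2k+1)P_k(y).$$

Since $\|f(s_j)\|^2\ge0$, the quadrature value of $\mathcal J(f)$ is at most $2h_d\|z\|^2$.

*First admissible pair.* Take $\lambda=1$ and $f(s)=(1-s/2)\zeta(s)$, which satisfies Eq. (A3). With $U=2(G+1)$, the coefficient of $s^m$ in $\zeta$, for $m\ge1$, is

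$$(-1)^m\sqrt{p_0}\,U^{-m}BA^{m-1}\xi.$$

From $BB^\dagger\le G$ we have $\|U^{-1}B\|\le1/4$. Also $\|U^{-1}\|\le1/2$, so this coefficient has norm at most $2^{-m-1}$. The coefficient of $s^m$ in $f$ thus has norm at most $\frac32\,2^{-m}$ for all $m\ge0$. The coefficient of $s^m$ in $\|f\|^2$ has modulus at most $\frac94(m+1)2^{-m}$.

The integral and the quadrature value of any monomial both lie in $[0,1]$. The quadrature error is therefore at most

$$\frac94\sum_{m>2d}(m+1)2^{-m}=\frac94(2d+3)4^{-d}\le6\cdot2^{-d}.$$

So $\mathcal J(f)\le2h_d\|z\|^2+6\cdot2^{-d}$.

*Second admissible pair.* Take $\lambda=D$ and

$$f_i(s)=(1-s)\det(1+sA/u_i)\,\zeta_i(s).$$

The determinant lies between $1$ and $e^{s/2}$, and $(1-s)^2e^s\le1-s$. Hence Eq. (A3) holds. By the adjugate formula, $f_i$ is a polynomial of degree at most $D+1$. The rule with $d=D+1$ is then exact, and $\mathcal J(f)\le2h_{D+1}\|z\|^2$.

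Substituting either bound and Eq. (A5) into Eq. (A4) proves Eq. (14). ∎
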